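# On the gap between the linearized and the full maximum principle in bilevel optimal control with final-state-dependent lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benita and Mehlitz proved a linearized maximum principle for bilevel optimal control problems whose lower level depends on the final state. We show that the word "linearized" cannot be removed. There is an open set of problems whose unique global minimizer satisfies all their assumptions, while every solution of their optimality system violates the maximum condition at almost every time. At global minimizers, the maximum condition can be restored by adding to the transversality condition a defect from an explicit subspace. This subspace cannot be replaced by a smaller closed set, provided the active control constraints have independent gradients and the control is, for instance, piecewise Lipschitz continuous or finite-valued. For such processes, one controllability condition is necessary and sufficient for the full principle to hold for all costs and lower level problems covered by their theorem.

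**Keywords:** Bilevel optimal control, Maximum condition, Partial calmness, Transversality, Controllability, Counterexample

## 1. Introduction and notations

This paper deals with the optimistic bilevel optimal control problem

$$
\begin{aligned}
Z(x,u,y):=F_0(x(T),y)+\int_0^T F_1(t,x(t),u(t),y)\,dt&\to\min_{x,u,y}\\
\dot x(t)=F(t,x(t),u(t)),\qquad G(t,u(t))&\le 0\quad\text{a.e. }t\in[0,T]\\
x(0)=x_0,\qquad H(x(T))&=0\\
y&\in\Psi(x(T)),
\end{aligned}\tag{1}
$$

in which $\Psi(z)$ is the set of global solutions of the follower's problem

$$
\min_y\{f(z,y)\mid g(z,y)\le 0,\ h(z,y)=0\}.\tag{2}
$$

The setting is that of Benita and Mehlitz [2]:

- all functions are continuously differentiable, and $G$ has $r$ components,
- $T>0$ and $x_0\in\mathbb R^n$ are given,
- $x\in W^{1,\infty}([0,T];\mathbb R^n)$, $u\in L^\infty([0,T];\mathbb R^m)$ and $y\in\mathbb R^k$.

The main theorem of [2] provides multipliers for which the optimal control is a stationary point of the Hamiltonian on the control set. It is natural to ask whether, at a *global* minimizer, they can be chosen so that the control maximizes the Hamiltonian. For regular single level problems, Pontryagin's principle says that they can.

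For (1), (2) the answer is negative. Section 2 recalls the result of [2] and collects some tools. In Section 3 we give a problem with quadratic data whose optimality system has exactly one adjoint function, and this function violates the maximum condition almost everywhere. The same holds for all nearby problems, where the upper level data may be perturbed in $C^1$ and the lower level data in $C^2$. In Section 4 we determine what remains true. The maximum condition holds on a small ball around the optimal control. At global minimizers it holds on the whole control set if the transversality condition is relaxed by a subspace $\mathcal D$. For a class of processes called tame, which is described in Definition 4.2, we show that neither statement can be improved: the radius can be arbitrarily small, and every element of $\mathcal D$ is approached by unavoidable defects.

Partial calmness, the central assumption of [2], is due to Ye and Zhu [18]. The examples in [8, 10] show how easily it fails. In our examples it holds, and multipliers exist. Principles of Pontryagin type for state constrained variants of (1), (2) are derived in [1, 7], and [11] surveys the field. Partial penalization yields the full maximum condition when the penalty is exact against needle variations, which is more than [2] assumes (cf. Remark 3.1). We are not aware of an earlier counterexample to the full principle under the assumptions of [2], or of a description of the possible defects.

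Several ingredients are known. The distinction between Lagrange and Pontryagin multipliers is classical (cf. [3]), and maximum conditions with a radius appear in [5]. Our follower has the response $\max\{0,z\}$, the simplest instance of the degeneracy which separates stationarity concepts under complementarity constraints [12]. The positive result, Theorem 4.1, combines the nonsmooth maximum principle with the usual argument for uniqueness of multipliers (cf. [6, 9, 16]). The new results are the constructions in Theorems 3.1 and 4.2.

We write $|\cdot|$ for the Euclidean norm, $\nabla$ for Jacobians, $\partial^c$ for the Clarke subdifferential and $N_C$ for the limiting normal cone to $C$. The feasible set and the optimal value of (2) are $\Gamma(z)$ and $\varphi(z)$. We put

$$
U(t):=\{w\in\mathbb R^m\mid G(t,w)\le0\},\qquad \mathcal H(t,x,w,y,\theta):=\theta^TF(t,x,w)-F_1(t,x,w,y).
$$

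A *process* is a pair $(x,u)$ satisfying all constraints of (1) except the last one. For a reference process $(\hat x,\hat u)$, let $\hat z:=\hat x(T)$, and let $A(t)$ and $B(t)$ be $\nabla_xF$ and $\nabla_uF$ at $(t,\hat x(t),\hat u(t))$. For $v\in L^\infty$, let $Lv$ be the final value of the solution of $\dot x=Ax+Bv$, $x(0)=0$. For $c\in\mathbb R^n$, let $\psi_c$ solve $-\dot\psi=A^T\psi$, $\psi(T)=c$. Then

$$
c^TLv=\int_0^T\psi_c(t)^TB(t)v(t)\,dt.\tag{3}
$$

## 2. Multipliers and the maximum condition

We begin with the assumptions of [2].

**Definition 2.1.** (Upper level regularity [2])
A process $(\hat x,\hat u)$ is upper level regular if $L$ is surjective, $\nabla H(\hat z)$ has full row rank, and there are $\tilde u\in L^\infty$ and $a\in\mathbb R^r$ with positive components such that $L(\tilde u-\hat u)=0$ and

$$
G(t,\hat u(t))+\nabla_uG(t,\hat u(t))(\tilde u(t)-\hat u(t))+a\le0\quad\text{a.e.}
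$$

At a feasible point $(\hat x,\hat u,\hat y)$ of (1), (2) we consider three conditions.

- **(A1)** The Mangasarian-Fromovitz constraint qualification (MFCQ) w.r.t. $y$ holds for (2) at $(\hat z,\hat y)$. Moreover, $\Psi$ is inner semicontinuous there, i.e. $\operatorname{dist}(\hat y,\Psi(z))\to0$ as $z\to\hat z$.
- **(A2)** The process $(\hat x,\hat u)$ is upper level regular.
- **(A3)** There is $\rho>0$ such that
$$
Z(x,u,y)+\rho\big(f(x(T),y)-\varphi(x(T))\big)\ge Z(\hat x,\hat u,\hat y)\tag{4}
$$
for all processes $(x,u)$ and all $y\in\Gamma(x(T))$ with $(x,u,y)$ close to $(\hat x,\hat u,\hat y)$ in $W^{1,\infty}\times L^\infty\times\mathbb R^k$.

By [2, Lemma 3.1], (A3) says that the point is a local minimizer at which partial calmness holds.

**Definition 2.2.** (Multiplier with defect)
Let $\zeta\in\ker\nabla H(\hat z)$. A multiplier with defect $\zeta$ consists of $\vartheta\in W^{1,\infty}$, $0\le\lambda\in L^\infty$, $\rho>0$, vectors $\lambda_1,\lambda_2\ge0$ and vectors $\mu_1,\mu_2,\nu$ such that, for almost every $t$,

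$$-\dot\vartheta(t)^T=\nabla_x\mathcal H(t,\hat x(t),\hat u(t),\hat y,\vartheta(t)),\tag{5}$$

$$\vartheta(T)=\nabla_zg^T(\rho\lambda_2-\lambda_1)+\nabla_zh^T(\rho\mu_2-\mu_1)-\nabla_zF_0^T-\nabla H^T\nu+\zeta,\tag{6}$$

$$\lambda_1^Tg=\lambda_2^Tg=0,\qquad\lambda(t)^TG(t,\hat u(t))=0,\tag{7}$$

$$\nabla_yf+\lambda_2^T\nabla_yg+\mu_2^T\nabla_yh=0,\tag{8}$$

$$\nabla_u\mathcal H(t,\hat x(t),\hat u(t),\hat y,\vartheta(t))=\lambda(t)^T\nabla_uG(t,\hat u(t)),\tag{9}$$

$$\nabla_yF_0+\int_0^T\nabla_yF_1\,dt+\rho\nabla_yf+\lambda_1^T\nabla_yg+\mu_1^T\nabla_yh=0.\tag{10}$$

Omitted arguments are those of the reference point. The multiplier satisfies the *maximum condition of radius* $\delta\in(0,\infty]$ if, for almost every $t$,

$$
\mathcal H(t,\hat x(t),w,\hat y,\vartheta(t))\le\mathcal H(t,\hat x(t),\hat u(t),\hat y,\vartheta(t))\quad\forall w\in U(t)\text{ with }|w-\hat u(t)|\le\delta.\tag{11}
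$$

For $\delta=\infty$ we speak of the *full maximum condition*.

Restricting $\zeta$ to $\ker\nabla H(\hat z)$ loses nothing, since $\nu$ absorbs the orthogonal component. The main result of [2] reads as follows.

**Theorem 2.1.** [2, Theorem 4.1]
Under (A1)–(A3) there is a multiplier with defect $0$.

We use two further known results. The first is the nonsmooth maximum principle, applied with the running cost and the constant $y$ as additional states.

**Lemma 2.1.** [15, Theorem 6.2.1]
Let $C$ be closed, let $\ell$ be Lipschitz continuous near $(\hat z,\hat y)$, and let $V$ be a uniformly bounded set-valued mapping with Lebesgue$\times$Borel measurable graph. Suppose that $(\hat x,\hat u,\hat y)$ minimizes $\ell(x(T),y)+\int_0^TF_1\,dt$ subject to

$$\dot x=F(t,x,u),\quad x(0)=x_0,\quad u(t)\in V(t),\quad (x(T),y)\in C$$

among all points with $\|x-\hat x\|_\infty+|y-\hat y|$ small. Then there are $\alpha\in\{0,1\}$ and $\vartheta\in W^{1,\infty}$, not both zero, such that

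$$
-\dot\vartheta=A^T\vartheta-\alpha\nabla_xF_1^T,\qquad -\Big(\vartheta(T),\ \alpha\int_0^T\nabla_yF_1^T\,dt\Big)\in\alpha\,\partial^c\ell(\hat z,\hat y)+N_C(\hat z,\hat y),
$$

and $\hat u(t)$ maximizes $\vartheta(t)^TF(t,\hat x(t),\cdot)-\alpha F_1(t,\hat x(t),\cdot,\hat y)$ over $V(t)$ for almost every $t$.

**Lemma 2.2.** (cf. [2, Lemma 4.2])
Under (A1), $\varphi$ is Lipschitz continuous near $\hat z$. Every element of $\partial^c\varphi(\hat z)$ has the form $\nabla_zf+\lambda_2^T\nabla_zg+\mu_2^T\nabla_zh$, where $\lambda_2\ge0$, $\lambda_2^Tg=0$ and (8) holds.

Upper level regularity enters through the next lemma.

**Lemma 2.3.**
Let $(\hat x,\hat u)$ be upper level regular.

(i) There are $\gamma,M,\tau_0>0$ such that for every unit vector $d\in\mathbb R^n$ and every $\tau\in(0,\tau_0]$ some $u\in L^\infty$ satisfies

$$
\begin{gathered}
\|u-\hat u\|_\infty\le M\tau,\qquad G_i(t,u(t))\le-\gamma\tau\quad\text{a.e., }i=1,\dots,r,\\
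\int_0^T\psi_d^T\big(F(t,\hat x,u)-F(t,\hat x,\hat u)\big)\,dt\ge\gamma\tau.
\end{gathered}\tag{12}
$$

(ii) If a continuous function $\vartheta$ satisfies (11) for some $\delta>0$, then there is $0\le\lambda\in L^\infty$ with (9) and $\lambda(t)^TG(t,\hat u(t))=0$ a.e.

**Proof:**
(i) Let $S$ be a linear right inverse of $L$ and put $v_d:=\tilde u-\hat u+\gamma_0Sd$. For small $\gamma_0>0$ and all unit vectors $d$ we have $G+\nabla_uG\,v_d\le-a/2$ and $Lv_d=\gamma_0d$. For $u:=\hat u+\tau v_d$ with $\tau\le1$ it follows that

$$G(t,u)\le(1-\tau)G(t,\hat u)-\tau a/2+o(\tau).$$

By (3), the integral in (12) equals $\gamma_0\tau+o(\tau)$. Both remainders are uniform in $d$ and $t$.

(ii) Definition 2.1 gives MFCQ for $U(t)$ at $\hat u(t)$ for almost every $t$. Hence Lagrange multipliers $\lambda(t)$ exist, and we select them measurably. Multiplying the inequality of Definition 2.1 by $\lambda(t)$ gives $a^T\lambda(t)\le-\nabla_u\mathcal H\cdot(\tilde u(t)-\hat u(t))$. Thus $\lambda$ is essentially bounded. ∎

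## 3. A stable counterexample

Let $Q(w):=2w_1w_2-5w_1^2-5w_2^2$ and consider

$$
\begin{aligned}
8y-5x(2)+\int_0^2\big(x(t)+Q(u(t))\big)\,dt&\to\min_{x,u,y}\\
\dot x=2u_1+u_2,\qquad x(0)&=0\\
u_1^2-1\le0,\qquad u_2^2-1&\le0\\
y&\in\operatorname*{Argmin}_y\big\{\tfrac12(y-x(2))^2\ \big|\ -y\le0\big\}.
\end{aligned}\tag{13}
$$

**Definition 3.1.** ($\varepsilon$-perturbation)
A problem (1), (2) with $T=2$ and the dimensions of (13), in particular without $H$ and $h$, is an $\varepsilon$-perturbation of (13) if

- $|x_0|\le\varepsilon$,
- $F_0,F_1,F,G$ and their first derivatives differ from those of (13) by at most $\varepsilon$ everywhere,
- $f,g$ are of class $C^2$ and differ from those of (13) by at most $\varepsilon$ everywhere, together with their first and second derivatives.

The perturbed functions may depend on all the arguments allowed in (1), (2).

**Theorem 3.1.** (Stable failure of the maximum condition)
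For sufficiently small $\varepsilon>0$, every $\varepsilon$-perturbation of (13) has the following properties.

(i) It has exactly one global minimizer $(\hat x,\hat u,\hat y)$.

(ii) Conditions (A1)–(A3) hold at this point.

(iii) All multipliers with defect $0$ have the same adjoint function $\vartheta$, and for almost every $t\in[0,2]$

$$
\max_{w\in U(t)}\mathcal H(t,\hat x(t),w,\hat y,\vartheta(t))\ge\mathcal H(t,\hat x(t),\hat u(t),\hat y,\vartheta(t))+1.
$$

**Proof:**
The symbols $O(\varepsilon)$ and $o(1)$ refer to $\varepsilon\to0$. They are uniform in $t$ and in the perturbation.

*Step 1: The lower level.* Since $\nabla_yg=-1+O(\varepsilon)$, we have $\Gamma(z)=[y_1(z),\infty)$ with a $C^1$ function satisfying $y_1=O(\varepsilon)$ and $y_1'=O(\varepsilon)$. The function $f(z,\cdot)$ is strongly convex. Its unconstrained minimizer satisfies $y_2(z)=z+O(\varepsilon)$ and $y_2'=1+O(\varepsilon)$. Hence

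$$\Psi(z)=\{Y(z)\},\qquad Y:=\max\{y_1,y_2\},$$

and $y_2-y_1$ has exactly one zero $z_*=O(\varepsilon)$. Condition (A1) holds on the whole graph of $\Psi$.

*Step 2: The control set.* We have $U(t)\subseteq[-1-\varepsilon,1+\varepsilon]^2$. By the implicit function theorem, for each vertex $e\in\{-1,1\}^2$ there is a $C^1$ function $u^e$ with

$$G(t,u^e(t))=0,\qquad u^e=e+O(\varepsilon),\qquad \dot u^e=O(\varepsilon).$$

Put $e^+:=(1,-1)$, $e^-:=(-1,1)$ and $u^\pm:=u^{e^\pm}$.

Let $e\in\{e^+,e^-\}$, $|\theta|\le5.1$ and $w\in U(t)$, and let both $w$ and $w'$ lie within $1/100$ of $u^e(t)$. We claim that for all $x,y$

$$
\nabla_u\mathcal H(t,x,w',y,\theta)\,(w-u^e(t))\le-\tfrac12|w-u^e(t)|.\tag{14}
$$

Denote the gradient by $\kappa$ and put $v:=w-u^e(t)$. For the data of (13) and $w'=e$ we have $e_1\kappa_1=12+2\theta e_1$ and $e_2\kappa_2=12+\theta e_2$. In general, therefore, $1\le e_i\kappa_i\le25$.

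The inequality $G_i(t,w)\le G_i(t,u^e(t))$ gives $(w_i+u_i^e(t))v_i\le\varepsilon|v|$. As $e_i(w_i+u^e_i(t))\ge1$, we get $e_iv_i\le\varepsilon|v|$, and thus $e_iv_i\le-|v_i|+2\varepsilon|v|$. Multiplying by $e_i\kappa_i$ and summing over $i$ proves (14).

*Step 3: The global minimizer.* We relax the problem. The new controls are three points $u^1,u^2,u^3\in U(t)$ and convex weights $\beta_1,\beta_2,\beta_3$, and $(F,F_1)$ is replaced by the corresponding convex combination. By Carathéodory's theorem, the relaxed values of $(F,F_1)$ form compact convex sets. The states and $y=Y(x(2))$ are bounded, and $U$ has a compact graph. Filippov's existence theorem (cf. [4, Chapter 9]) therefore provides a relaxed minimizer.

Take any relaxed minimizer, with state $\hat x$, $\hat z=\hat x(2)$ and $\hat y=Y(\hat z)$. Apply Lemma 2.1 with $\ell=F_0$ and $C=\operatorname{graph}\Psi$, and call the adjoint function $\vartheta^*$. Every element of $N_C(\hat z,\hat y)$ has the form $\eta(\pi,-1)$ with $\eta\in\mathbb R$ and $\pi\in\partial^cY(\hat z)$. The $y$-component of the transversality condition gives $\eta=\alpha(8+O(\varepsilon))$. Thus $\alpha=0$ would force $\vartheta^*\equiv0$. Hence $\alpha=1$ and

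$$
\vartheta^*(2)=5-8\pi+O(\varepsilon),\qquad\dot\vartheta^*=1+O(\varepsilon).\tag{15}
$$

For almost every $t$, each $u^j(t)$ with $\beta_j(t)>0$ maximizes $\mathcal H(t,\hat x(t),\cdot,\hat y,\vartheta^*(t))$ over $U(t)$. Up to $O(\varepsilon)$ and a term independent of $w$, this function equals

$$\theta(2w_1+w_2)-Q(w),\qquad\theta:=\vartheta^*(2)+t-2.$$

The latter function is strictly convex in $w$, so its maximizers over $[-1,1]^2$ are vertices:

| vertex | value | maximal for | velocity $2w_1+w_2$ |
|---|---|---|---|
| $(-1,-1)$ | $8-3\theta$ | $\theta\le-2$ | $-3$ |
| $e^-$ | $12-\theta$ | $-2\le\theta\le0$ | $-1$ |
| $e^+$ | $12+\theta$ | $0\le\theta\le2$ | $1$ |
| $(1,1)$ | $8+3\theta$ | $\theta\ge2$ | $3$ |

For $\theta\notin\{-2,0,2\}$, let $b(\theta)$ be the velocity of the maximizing vertex. Fix $\iota>0$. Outside a set of times of measure at most $6\iota$, the distance from $\theta$ to $\{-2,0,2\}$ is at least $\iota$. At those times, by compactness, all perturbed maximizers lie within $o(1)$ of that vertex. Since $\iota$ is arbitrary,

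$$
\hat z=J(\vartheta^*(2))+o(1),\qquad J(\theta):=\int_{\theta-2}^{\theta}b(\theta')\,d\theta'.\tag{16}
$$

The function $J$ is nondecreasing, with $J(-3)=-6$, $J(5)=6$ and $J(\theta)=2(\theta-1)$ on $[0,2]$.

If $\hat z>z_*$, then $\pi=1+O(\varepsilon)$, and (15), (16) give $\hat z=-6+o(1)$. If $\hat z<z_*$, then $\pi=O(\varepsilon)$ and $\hat z=6+o(1)$. Both are impossible, so $\hat z=z_*$. Now (16) yields $\vartheta^*(2)=1+o(1)$, and hence $\vartheta^*(t)=t-1+o(1)$.

Consequently, all maximizers of the Hamiltonian lie within $o(1)$ of $e^+$ or $e^-$. By (14) and the mean value theorem they equal $u^+(t)$ or $u^-(t)$. The difference

$$
\mathcal H(t,\hat x(t),u^+(t),\hat y,\vartheta^*(t))-\mathcal H(t,\hat x(t),u^-(t),\hat y,\vartheta^*(t))
$$

is Lipschitz continuous in $t$, equals $2(t-1)+o(1)$ and has derivative $2+O(\varepsilon)$ almost everywhere. It has a single zero $t_*=1+o(1)$. Thus the relaxed minimizer is generated by the ordinary control

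$$\hat u=u^-\ \text{ on }[0,t_*),\qquad \hat u=u^+\ \text{ on }[t_*,2].$$

It follows that the original problem has a global minimizer and the same optimal value as the relaxed one. Each of its global minimizers is therefore of the above form. The final state of such a control is strictly decreasing in $t_*$, because $F(t,x,u^-(t))<0<F(t,x,u^+(t))$ and distinct solutions of a scalar Lipschitz equation do not meet. Hence $\hat x(2)=z_*$ determines $t_*$. This proves (i).

*Step 4: Upper level regularity.* Let $v_0(t):=-(e_1,2e_2)$, where $e=e^-$ before $t_*$ and $e=e^+$ afterwards. Then

$$\nabla_uG\,v_0=-(2,4)^T+O(\varepsilon),\qquad Lv_0=O(\varepsilon).$$

The constant function $v_1:=(0,1)$ satisfies $Lv_1=2+O(\varepsilon)$, so $L$ is surjective. Thus (A2) holds with $\tilde u:=\hat u+v_0-(Lv_0/Lv_1)v_1$ and $a=(1,1)^T$.

*Step 5: Partial calmness.* For $u\in L^\infty$, let $x_u$ be the associated state, $y_u:=y_1(x_u(2))$ and $\mathcal J(u):=Z(x_u,u,y_u)$. Since $\nabla_yZ=8+O(\varepsilon)>0$, we have $Z(x_u,u,y)\ge\mathcal J(u)$ for all $y\in\Gamma(x_u(2))$. Moreover, $\mathcal J(\hat u)=Z(\hat x,\hat u,\hat y)$ because $\hat z=z_*$.

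The derivative of $\mathcal J$ is

$$
\mathcal J'(u)v=-\int_0^2\nabla_u\mathcal H(t,x_u,u,y_u,\vartheta_u)\,v\,dt.
$$

Here $\vartheta_u$ solves the adjoint equation along $(x_u,u,y_u)$ with

$$\vartheta_u(2)=-\nabla_zF_0-\nabla_yZ\cdot y_1'=5+O(\varepsilon).$$

Hence $\vartheta_u(t)=t+3+O(\varepsilon)$. If $u(t)\in U(t)$ a.e. and $\|u-\hat u\|_\infty\le1/100$, then (14) applies along the segment from $\hat u$ to $u$ and gives

$$\mathcal J(u)-\mathcal J(\hat u)\ge\tfrac12\|u-\hat u\|_{L^1}.$$

As $f-\varphi\ge0$ on the graph of $\Gamma$, inequality (4) holds for every $\rho>0$. This proves (ii).

*Step 6: The multipliers.* Multipliers with defect $0$ exist by Theorem 2.1. Subtracting $\rho$ times (8) from (10) gives $(\rho\lambda_2-\lambda_1)\nabla_yg=\nabla_yZ$. This determines $\rho\lambda_2-\lambda_1=-8+O(\varepsilon)$. Since $\nabla_zg=O(\varepsilon)$, equations (5) and (6) determine $\vartheta$, and

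$$\vartheta(t)=t+3+O(\varepsilon).$$

By the table, the Hamiltonian at $u^{(1,1)}(t)\in U(t)$ exceeds its value at $\hat u(t)$ by at least

$$(8+3\vartheta(t))-(12+\vartheta(t))+O(\varepsilon)=2t+2+O(\varepsilon)\ge1.$$

This proves (iii). ∎

**Remark 3.1.**
For (13) itself we have $t_*=1$, $\hat z=\hat y=0$ and the optimal value $-25$.

(a) The control switching from $e^-$ to $e^+$ at time $1-z/2$, where $0<z<2$, has final state $z$. With $y=0$, the left side of (4) equals $-25-4z+(1+2\rho)z^2/4$. So the penalty is locally exact in $L^\infty$ for every $\rho>0$. It is not locally exact in $L^p$ for any $\rho$ and any $p<\infty$.

(b) For small $|x_0|$, the optimal switching time is $1+x_0/2$ and the optimal value is $-25+x_0+x_0^2/4$. Its derivative at $x_0=0$ is $1$, whereas Theorem 2.1 gives $-\vartheta(0)=-3$. Read as a shadow price, the adjoint function of Theorem 2.1 has the wrong sign.

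The concavity of $Q$ matters here. If $U(t)$ is convex and $\mathcal H$ is concave in the control, then (7) and (9) already imply the full maximum condition.

## 4. Pontryagin Maximum Principle with defect

We now describe the size of the failure for general dynamics and constraints.

**Definition 4.1.** (Defect space)
For a process $(\hat x,\hat u)$, let $I(t):=\{i\mid G_i(t,\hat u(t))=0\}$ and

$$
\mathcal R:=\{Lv\mid v\in L^\infty,\ \nabla_uG_i(t,\hat u(t))v(t)=0\text{ for all }i\in I(t)\text{ and a.e. }t\}.
$$

Let $\Pi$ be the orthogonal projection onto $\ker\nabla H(\hat z)$. The defect space is $\mathcal D:=\Pi(\mathcal R^\perp)$.

The space $\mathcal D$ depends neither on the costs nor on the lower level. It is trivial if and only if $\ker\nabla H(\hat z)\subseteq\mathcal R$. Furthermore,

$$
c\in\mathcal R^\perp\iff\psi_c(t)^TB(t)\in\operatorname{span}\{\nabla_uG_i(t,\hat u(t))\mid i\in I(t)\}\quad\text{a.e.}\tag{17}
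$$

The implication from right to left follows from (3). For the converse, take for $v(t)$ in (3) the projection of $B(t)^T\psi_c(t)$ onto the orthogonal complement of the active gradients.

**Theorem 4.1.** (Maximum principle with defect)
Let (A1)–(A3) hold at $(\hat x,\hat u,\hat y)$.

(i) Some multiplier with defect $0$ satisfies the maximum condition of some radius $\delta>0$.

(ii) If $(\hat x,\hat u,\hat y)$ is a global minimizer, then some multiplier with a defect $\zeta\in\mathcal D$ satisfies the full maximum condition.

**Proof:**
Put $V_\delta(t):=\{w\in U(t)\mid|w-\hat u(t)|\le\delta\}$. Whenever Lemma 2.1 is applied with $V=V_\delta$, we have $\alpha=1$. Otherwise $\vartheta=\psi_c$ with $c\ne0$, and (12) with $d=c/|c|$ and $M\tau\le\delta$ contradicts the maximum condition.

(i) By (A3) and Lemma 2.2, Lemma 2.1 applies for small $\delta$ with

$$\ell=F_0+\rho(f-\varphi),\qquad C=\{(z,y)\mid H(z)=0,\ y\in\Gamma(z)\}.$$

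By (A1) and the rank condition on $\nabla H$, the system defining $C$ satisfies MFCQ. So every element of $N_C(\hat z,\hat y)$ has the form $(\nabla H^T\nu,0)+\nabla g^T\lambda_1+\nabla h^T\mu_1$ with $\lambda_1\ge0$ and $\lambda_1^Tg=0$. Together with Lemma 2.2, this gives (5), (6) with $\zeta=0$, (8), (10), (11) and the first part of (7). Lemma 2.3(ii) supplies $\lambda$.

(ii) Keep the multiplier from (i). For $j=1,2,\dots$, apply Lemma 2.1 with $V=V_j$, $\ell=0$ and $C=\{(\hat z,\hat y)\}$. We obtain solutions $\vartheta+\psi_{c_j}$ of (5) satisfying the maximum condition of radius $j$.

Fix $\tau\le\min\{\tau_0,1/M\}$. If $c_j\ne0$, the control $u$ from (12) with $d=c_j/|c_j|$ gives

$$
\gamma\tau|c_j|\le\int_0^T\big(\mathcal H(t,\hat x,\hat u,\hat y,\vartheta)-\mathcal H(t,\hat x,u,\hat y,\vartheta)\big)\,dt.
$$

The right side is bounded independently of $j$. Let $c$ be an accumulation point of $(c_j)$. Then $\vartheta^*:=\vartheta+\psi_c$ satisfies (5) and the full maximum condition.

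Let $\lambda^*$ be given by Lemma 2.3(ii). Subtracting the two versions of (9) yields $\psi_c^TB=(\lambda^*-\lambda)^T\nabla_uG$, so $c\in\mathcal R^\perp$ by (17). Write $c=\Pi c+\nabla H^T\nu'$. Replacing $(\vartheta,\lambda,\nu)$ by $(\vartheta^*,\lambda^*,\nu-\nu')$ gives a multiplier with defect $\Pi c\in\mathcal D$. ∎

The matching lower bound needs some regularity of the control. Let $\Sigma\subseteq\mathbb R^{1+m}$ be the *essential graph* of $\hat u$, i.e. the support of the image of Lebesgue measure on $[0,T]$ under $t\mapsto(t,\hat u(t))$. This compact set contains $(t,\hat u(t))$ for almost every $t$. These points remain dense in $\Sigma$ if a null set of times is removed.

**Definition 4.2.** (Tame process)
A process $(\hat x,\hat u)$ is tame if the following conditions hold.

- **(T1)** At each $P\in\Sigma$, the gradients $\nabla_uG_i(P)$ with $G_i(P)=0$ are linearly independent.
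- **(T2)** There are $C_0\ge1$ and $\delta_0>0$ such that $|w-\hat u(t)|\le C_0\operatorname{dist}((t,w),\Sigma)$ for almost every $t$ and all $w$ with $|w-\hat u(t)|\le\delta_0$.

Condition (T2) holds for every measurable control with finitely many values. It also holds for piecewise Lipschitz continuous controls with finitely many jumps. In that case $\Sigma$ is a finite union of disjoint compact Lipschitz graphs, and for small $\delta_0$ the point of $\Sigma$ nearest to $(t,w)$ lies on the graph containing $(t,\hat u(t))$.

**Theorem 4.2.** (Sharpness of the defect space)
Let $F,G,H,T,x_0$ and a tame, upper level regular process $(\hat x,\hat u)$ be given. Let $\zeta_0\in\mathcal D$, $\varepsilon,\delta>0$ and an integer $N\ge1$ be arbitrary. Choose $c\in\mathcal R^\perp$ with $\Pi c=-\zeta_0$, put $F_0(z,y):=y$, and take the lower level problem

$$
\min_y\big\{\big(y-2c^T(z-\hat z)\big)^{2N}\ \big|\ -y\le0\big\}.\tag{18}
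$$

Then there is a continuously differentiable running cost $F_1$, independent of $y$, with the following properties.

(i) The point $(\hat x,\hat u,0)$ is a global minimizer of (1), (18). It is the only one if $\hat u$ is piecewise Lipschitz continuous.

(ii) Conditions (A1)–(A3) hold at this point.

(iii) If a multiplier with defect $\zeta$ satisfies the maximum condition of radius $\delta$, then $|\zeta-\zeta_0|\le\varepsilon$.

**Proof:**
We construct a cost which rises steeply enough next to the active control constraints to ensure (A3), but is very small outside a thin layer.

*Step 1: A continuous coefficient function.* For $P=(t,w)\in\Sigma$ consider the linear system

$$
\psi_c(t)^T\nabla_uF(t,\hat x(t),w)=\xi^T\nabla_uG(P),\qquad\xi_iG_i(P)=0\quad(i=1,\dots,r).\tag{19}
$$

By (T1) it has at most one solution $\xi(P)$. By (17) it is solvable on a dense subset of $\Sigma$.

Suppose that it is solvable at $P_j\in\Sigma$ and that $P_j\to P$. For large $j$, only constraints active at $P$ can be active at $P_j$. Their gradients are uniformly independent near $P$. Hence $(\xi(P_j))$ is bounded, and each accumulation point solves (19) at $P$. Thus $\xi$ is defined and continuous on all of $\Sigma$.

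*Step 2: Extension.* Let $P,P'\in\Sigma$ and $\xi_i(P)\ne0$. Since $G_i(P)=0$ and $\xi_i(P')G_i(P')=0$, we have

$$
\xi_i(P)\big(G_i(P')-G_i(P)\big)=\big(\xi_i(P)-\xi_i(P')\big)\big(G_i(P')-G_i(P)\big).
$$

Consequently, $|\xi_i(P)|\,\nabla G_i(P)(P'-P)=o(|P'-P|)$ uniformly on $\Sigma$, where $\nabla G_i$ is the gradient w.r.t. $(t,w)$. This is the compatibility condition of Whitney's $C^1$ extension theorem [17]. We obtain $W_i\in C^1(\mathbb R^{1+m})$ with

$$W_i=0\quad\text{and}\quad\nabla W_i=-|\xi_i|\nabla G_i\qquad\text{on }\Sigma.$$

After multiplication by a cutoff function, $W_i$ vanishes wherever $\operatorname{dist}(\cdot,\Sigma)\ge1$.

Choose a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ which is a modulus of continuity for all $\nabla W_i$, and for $\nabla F$ and $\nabla G$ on compact convex sets containing all arguments within distance $1$ of the reference process. Put $\Omega(\tau):=\int_0^\tau\omega$. Then $\Omega$ is convex and increasing, and

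$$\Omega(\tau)=o(\tau)\ \text{ as }\tau\to0,\qquad\Omega(\beta\tau)\le\beta^2\Omega(\tau)\ \text{ for }\beta\ge1.$$

First order Taylor remainders of $W_i$, $F$ and $G$ over a distance $\tau\le1$ from the reference process are at most $\Omega(\tau)$.

For $P\in\Sigma$, the function $W_i+|\xi_i(P)|G_i$ vanishes at $P$ together with its gradient. Hence there is $C_1>0$ with

$$
\big|W_i(P')+|\xi_i(P)|\,G_i(P')\big|\le C_1\Omega(|P'-P|)\qquad(P\in\Sigma,\ |P'-P|\le1).\tag{20}
$$

*Step 3: The cost.* Let $\Delta$ be a regularized distance to $\Sigma$ [14, Chapter VI, Theorem 2]. It is smooth with bounded gradient outside $\Sigma$ and satisfies

$$\operatorname{dist}(\cdot,\Sigma)\le\Delta\le C_\Delta\operatorname{dist}(\cdot,\Sigma).$$

Since $\omega(0)=0$, the function $\Omega\circ\Delta$ is $C^1$ everywhere.

Take a smooth $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,-1]$ and $1$ on $[-1/2,\infty)$. For constants $K\ge rC_1+1$ and $\sigma>0$, to be fixed in this order, define

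$$
W:=\sum_{i=1}^r\chi(G_i/\sigma)\,W_i+K\,\Omega\circ\Delta,\qquad F_1(t,x,w):=W(t,w)-c^TF(t,x,w).\tag{21}
$$

Since $W=0$ on $\Sigma$, every process satisfies

$$
Z(x,u,y)-Z(\hat x,\hat u,0)=y-c^T(x(T)-\hat z)+\int_0^TW(t,u(t))\,dt.\tag{22}
$$

*Step 4: Global optimality.* Let $G(P')\le0$. If $\operatorname{dist}(P',\Sigma)\le1$, apply (20) at a nearest point $P\in\Sigma$. Otherwise $W_i(P')=0$. In both cases $W_i(P')\ge-C_1\Omega(\operatorname{dist}(P',\Sigma))$, so

$$W(P')\ge\Omega(\operatorname{dist}(P',\Sigma)).$$

Problem (18) has the unique solution $y=\max\{0,2c^T(z-\hat z)\}$. In particular, (A1) holds. At feasible points of (1), the right side of (22) is therefore at least

$$|c^T(x(T)-\hat z)|+\int_0^T\Omega\big(\operatorname{dist}((t,u(t)),\Sigma)\big)\,dt\ge0.$$

It can vanish only if $(t,u(t))\in\Sigma$ a.e. For piecewise Lipschitz continuous $\hat u$ this forces $u=\hat u$. This proves (i).

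*Step 5: Partial calmness.* Let $(x,u)$ be a process, $v:=u-\hat u$ and $y\ge0$. Assume $\|x-\hat x\|_\infty+\|v\|_\infty\le\min\{1,\delta_0\}$. Assume also that $\|v\|_\infty$ is so small that $|G(t,u)-G(t,\hat u)|\le\sigma/2$ a.e. Below, $C$ denotes constants independent of $K$, $\sigma$ and $(x,u,y)$.

Gronwall's lemma gives $\|x-\hat x\|_\infty\le C\|v\|_{L^1}$. By Jensen's inequality and the growth property of $\Omega$,

$$\Omega(\|x-\hat x\|_\infty)\le C\int_0^T\Omega(|v|)\,dt.$$

We have $\frac{d}{dt}(x-\hat x)=A(x-\hat x)+Bv+R$, where

$$|R|\le\Omega(|x-\hat x|+|v|)\le2\Omega(|x-\hat x|)+2\Omega(|v|).$$

Therefore

$$
c^T(x(T)-\hat z)=\int_0^T\psi_c^T(Bv+R)\,dt\le\int_0^T\big(\psi_c^TBv+C\Omega(|v|)\big)\,dt.\tag{23}
$$

Write $\xi_i=\xi_i(t,\hat u(t))$. From (19) and $G(t,u)\le0$ we get, almost everywhere,

$$
\begin{aligned}
\psi_c^TBv&\le\sum_i\xi_iG_i(t,u)+C\Omega(|v|)\\
&\le-\sum_i|\xi_i|G_i(t,u)+C\Omega(|v|)\\
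&\le\sum_i\chi\big(G_i(t,u)/\sigma\big)W_i(t,u)+C\Omega(|v|).
\end{aligned}\tag{24}
$$

The last line follows from (20). Indeed, if $\xi_i\ne0$, then $G_i(t,\hat u)=0$ and the cutoff factor equals $1$. If $\xi_i=0$, then $|W_i(t,u)|\le C_1\Omega(|v|)$.

By (T2), $\Omega(|v|)\le C_0^2\,\Omega(\Delta(t,u))$. Combining this with (21)–(24), we find a constant $C_2$, independent of $K$ and $\sigma$, such that

$$
Z(x,u,y)-Z(\hat x,\hat u,0)\ge y+(K-C_2)\int_0^T\Omega(\Delta(t,u(t)))\,dt.
$$

Fix $K:=C_2+rC_1+1$. Then (A3) holds for every $\sigma>0$ and every $\rho>0$. This proves (ii).

*Step 6: The defect.* Take $\gamma,M,\tau_0$ from Lemma 2.3. Since $\Omega(\tau)=o(\tau)$, there is $\tau\in(0,\tau_0]$ with

$$M\tau\le\delta,\qquad KT\,\Omega(C_\Delta M\tau)\le\varepsilon\gamma\tau.$$

Fix $\sigma:=\gamma\tau$.

Consider a multiplier with defect $\zeta$ which satisfies the maximum condition of radius $\delta$. By (21), $\mathcal H=(\vartheta+c)^TF-W$. So (5) gives $\vartheta+c=\psi_{c'}$ with $c':=\vartheta(T)+c$. Condition (6) reads $\vartheta(T)=\zeta-\nabla H^T\nu$, and hence $\Pi c'=\zeta-\zeta_0$.

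It remains to show $|c'|\le\varepsilon$. Suppose $c'\ne0$ and take $u$ from (12) with $d=c'/|c'|$. All cutoff factors in (21) vanish along $u$. Integrating (11) therefore yields

$$
\gamma\tau|c'|\le\int_0^TW(t,u(t))\,dt\le KT\,\Omega(C_\Delta M\tau)\le\varepsilon\gamma\tau.
$$

This proves (iii). ∎

Thus, for tame processes, no smaller closed set can replace $\mathcal D$ in Theorem 4.1(ii). For $N=1$, the follower is a strongly convex quadratic program in one variable. For general $N$, the derivatives of $F_0$, $f$ and $g$ at $(\hat z,0)$ up to order $2N-1$ do not depend on $\zeta_0$. Hence the defect cannot be narrowed down by using derivatives of the endpoint and lower level data up to any fixed order.

**Corollary 4.1.**
Let $F,G,H,T,x_0$ and a tame, upper level regular process $(\hat x,\hat u)$ be given. Consider all costs, lower level problems and points $\hat y$ for which $(\hat x,\hat u,\hat y)$ is a global minimizer satisfying (A1) and (A3). The following statements are equivalent.

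(i) Each of these problems has a multiplier with defect $0$ satisfying the full maximum condition.

(ii) There is $\delta>0$ such that each of these problems has a multiplier with defect $0$ satisfying the maximum condition of radius $\delta$.

(iii) $\ker\nabla H(\hat z)\subseteq\mathcal R$.

**Proof:**
Theorem 4.1(ii) shows that (iii) implies (i), and (i) implies (ii). If (iii) fails, choose $\zeta_0\in\mathcal D\setminus\{0\}$. For any $\delta>0$, Theorem 4.2 with $\varepsilon=|\zeta_0|/2$ provides a problem violating (ii). ∎

Condition (iii) says that the linearized system reaches every direction tangent to the terminal manifold while keeping all active control constraints active to first order. We evaluate it in some standard situations.

**Example 4.1.**
Let $F(t,x,w)=Ax+Bw$ with constant matrices and $G_i(t,w)=w_i^2-1$ for $i=1,\dots,m$. Let $b_i$ be the columns of $B$, and let $I_0$ be the set of indices $i$ with $|\hat u_i|<1$ on a set of positive measure. Since $\psi_c$ is analytic, (17) gives

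$$\mathcal R=\operatorname{span}\{A^jb_i\mid i\in I_0,\ 0\le j<n\}.$$

Without terminal constraints, (iii) is therefore Kalman's rank condition for the inputs in $I_0$.

If $\hat u$ is bang-bang, the process is tame, $\mathcal R=\{0\}$ and $\mathcal D=\ker\nabla H(\hat z)$. For upper level regular processes of this kind, no part of the transversality condition can be guaranteed together with the full maximum condition.

**Example 4.2.**
We determine how many control constraints are needed for a failure.

(a) For $r=0$, upper level regularity gives $\mathcal R=\mathbb R^n$. So the full principle holds at global minimizers satisfying (A1)–(A3), in particular in the setting of [2, Theorem 4.2].

(b) For $r=1$, take $\dot x=u$, $u^2-1\le0$ and no terminal constraint. Let $\hat u=-1$ on $[0,1)$ and $\hat u=1$ on $[1,2]$. This process is tame and upper level regular with $\tilde u=0$, and $\mathcal D=\mathbb R$. Hence one constraint suffices under (A2).

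(c) Strong upper level regularity [2, Definition 4.2] replaces the existence of $\tilde u$ by the requirement that $\nabla_uG$ has full row rank and

$$B\,\nabla_uG^T(\nabla_uG\,\nabla_uG^T)^{-1}a=0\quad\text{a.e.}$$

for some vector $a$ with positive components. For $r=1$ this means $B\nabla_uG^T=0$. Projecting $v(t)$ onto $\ker\nabla_uG(t,\hat u(t))$ then leaves $Lv$ unchanged. Thus $\mathcal R=\mathbb R^n$, and Theorem 4.1(ii) holds with defect $0$. On the other hand, the minimizer of (13) is strongly upper level regular with $a=(2,4)^T$. Under this stronger condition, the least number of control constraints permitting a failure is exactly two.

Finally, we show that (T2) cannot simply be dropped from Corollary 4.1.

**Example 4.3.**
Let $T=3$, $n=m=1$, $G(t,w)=w^2-1$ and $w_j:=4^{-j}$ for $j\ge1$, with no terminal constraint. Choose $F=F(w)$ of class $C^1$ such that $F(w)=w$ for $|w|\ge1/2$, $F'(w_j)=0$ for all $j$, and the values $F(w_j)$ are pairwise distinct.

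Let $\hat u=-1$ on $[0,1)$ and $\hat u=1$ on $[1,2)$. On $[2,3]$, let $\hat u$ take only the values $w_j$, each on a set of positive measure in every subinterval. The process is upper level regular with $\tilde u=0$, it satisfies (T1), and $\mathcal R=\{0\}$. So statement (iii) of Corollary 4.1 fails.

Nevertheless, statement (i) holds. Let $\vartheta$ and $\vartheta^*$ be the adjoint functions from the two parts of Theorem 4.1, and choose $j$ so that $|w_j-w_{j+1}|$ is less than the radius in part (i). By (11), density and continuity, the Hamiltonian takes equal values at $w_j$ and $w_{j+1}$ for all $t\in[2,3]$. This is true for both adjoint functions. Subtracting gives

$$(\vartheta^*(t)-\vartheta(t))\big(F(w_j)-F(w_{j+1})\big)=0\qquad(t\in[2,3]).$$

Both functions solve (5), so $\vartheta^*=\vartheta$. The multiplier with defect $0$ therefore satisfies the full maximum condition.

## References

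[1] F. Benita, S. Dempe, P. Mehlitz, Bilevel optimal control problems with pure state constraints and finite-dimensional lower level, SIAM J. Optim. 26 (2016), 564–588.

[2] F. Benita, P. Mehlitz, Bilevel optimal control with final-state-dependent finite-dimensional lower level, SIAM J. Optim. 26 (2016), 718–752. Statement numbers refer to the preprint, TU Bergakademie Freiberg.

[3] J. F. Bonnans, X. Dupuis, L. Pfeiffer, Second-order necessary conditions in Pontryagin form for optimal control problems, SIAM J. Control Optim. 52 (2014), 3887–3916.

[4] L. Cesari, Optimization – Theory and Applications, Springer, New York, 1983.

[5] F. Clarke, Necessary conditions in dynamic optimization, Mem. Amer. Math. Soc. 173 (2005), no. 816.

[6] K. L. Cortez del Río, Normalidad y unicidad de multiplicadores de Lagrange, doctoral thesis, Universidad Nacional Autónoma de México, 2018.

[7] R. El Idrissi, L. Lafhim, E. M. Kalmoun, Y. Ouakrim, Optimality conditions for bilevel optimal control problems with non-convex quasi-variational inequalities, RAIRO Oper. Res. 58 (2024), 1789–1805.

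[8] R. Henrion, T. Surowiec, On calmness conditions in convex bilevel programming, Appl. Anal. 90 (2011), 951–970.

[9] J. Kyparisis, On uniqueness of Kuhn-Tucker multipliers in nonlinear programming, Math. Program. 32 (1985), 242–246.

[10] P. Mehlitz, L. I. Minchenko, A. B. Zemkoho, A note on partial calmness for bilevel optimization problems with linearly structured lower level, Optim. Lett. 15 (2021), 1277–1291.

[11] P. Mehlitz, G. Wachsmuth, Bilevel optimal control: existence results and stationarity conditions, arXiv:1906.08026, 2019.

[12] H. Scheel, S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, Math. Oper. Res. 25 (2000), 1–22.

[13] R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998 (for the normal cone formulas and measurable selections used above).

[14] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

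[15] R. Vinter, Optimal Control, Birkhäuser, Boston, 2000.

[16] G. Wachsmuth, On LICQ and the uniqueness of Lagrange multipliers, Oper. Res. Lett. 41 (2013), 78–80.

[17] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934), 63–89.

[18] J. J. Ye, D. L. Zhu, Optimality conditions for bilevel programming problems, Optimization 33 (1995), 9–27.
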